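# The Half-Life Condition: A Sharp Tractability Threshold for Multi-Discount Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a stationary policy for a multi-discount constrained MDP (MD-CMDP) can be computed in polynomial time. Normalize total costs to $[0,1]$, and allow an error $\varepsilon_n$ in the criterion with discount factor $\gamma_n$. If some $\tau>0$ satisfies $|1-2\gamma_n^\tau|<\varepsilon_n$ for all $n$, then one linear program solves the problem. If this *half-life condition* fails by more than $\widetilde{\mathcal O}(\sqrt{1-\gamma_{\min}})$, the problem is NP-hard, even with a constant coverage coefficient. The threshold is therefore exact for long horizons, for any number of constraints and any tolerances. We also show that any two distinct discount factors rule out an approximation scheme unless P = NP, contrary to a claim of Kitamura et al. (2025). The lower bounds rest on a general theorem: in composite robust MDPs, every gap between stationary and history-dependent policies is a gap that is NP-hard to decide.

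## 1 Introduction

A constrained Markov Decision Process (CMDP) with one discount factor is a linear program, and it has a stationary optimal policy (Altman, 1999). When the criteria concern different time scales, each needs its own discount factor:

$$\text{(MD-CMDP)}\quad j^\star:=\min_{\pi\in\Pi}J_0(\pi)\ \text{ such that }\ J_n(\pi)\le\psi_n\quad\forall n\in\{1,\dots,N\}.\tag{1}$$

Here $\Pi$ is the set of randomized stationary policies, and $J_n\in[0,1]$ is a normalized total cost with discount factor $\gamma_n$. Section 2 gives the definitions.

**Example 1** (Two time scales)**.** A warehouse vehicle runs a fixed feedback rule. It should minimize delivery delay while keeping battery wear within a budget. Wear matters over twice as long a period as delay, so $\gamma_0=\gamma_1^2$. The designer accepts an error $\varepsilon$ in both criteria and wants to know which $\varepsilon$ an efficient planner can guarantee.

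Feinberg (2000) proved that solving (1) exactly is NP-hard. Nonstationary policies can be approximated by linear programming (Feinberg & Shwartz, 1995), but they are not solutions of (1). Kitamura et al. (2025) asked under which condition (1) becomes tractable. They placed it in their Composite Robust MDP (CompRMDP) framework and claimed that, under a coverage assumption, subgradient descent reaches any accuracy $\varepsilon$ in $\widetilde{\mathcal O}(\varepsilon^{-4})$ updates.

Kitamura et al. (2026) then refuted the general subgradient dominance property behind this claim and proved approximation hardness for robust MDPs (RMDPs). Their constructions use several transition kernels and one discount factor, so they do not settle (1). Bahmani et al. (2026) proved that exactly optimizing a sum of differently discounted rewards over $\Pi$ is NP-hard. Gan & Mandal (2026) proved hardness up to a constant error for constraints imposed on every subprocess. None of these results locates an approximation threshold for (1). This paper asks: *for which discount factors and tolerances can MD-CMDP be solved efficiently, and by which algorithm?*

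### 1.1 Contributions

The *half-life* of a discount factor $\gamma$ is the time $\tau$ with $\gamma^\tau=1/2$. The answer depends on whether the criteria share an approximate half-life:

$$\textbf{(Half-life condition)}\quad \exists\,\tau>0\ \text{ such that }\ |1-2\gamma_n^\tau|<\varepsilon_n\quad\forall n\in\{0,\dots,N\}.\tag{2}$$

**Tractability of MD-CMDP (Section 3).** Under (2), it suffices to replace all discount factors by $2^{-1/\tau}$, adjust the budgets, and solve the resulting CMDP. For long horizons, **no polynomial-time algorithm has a better guarantee unless P = NP (Theorem 1)**. In Example 1, the threshold as $\gamma_1\to1$ is $\sqrt5-2\approx0.236$. If the wear budget must hold exactly, the threshold for the delay error is $1/2$.

**Generality of the lower bound (Section 4).** Theorem 2 turns any fixed instance in which memory helps into a family of NP-hard instances with the same gap. It gives optimal inapproximability results for two-kernel RMDPs and for multi-discount welfare. It also shows that a class of CompRMDPs with a natural closure property has an approximation scheme for its value exactly when memory never helps in that class (Theorem 3).

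Table 1: Approximability over stationary policies. The first row is exact in the long-horizon limit.

| Problem | Polynomial time | NP-hard |
|---|---|---|
| MD-CMDP, any tolerances | (2) holds | (2) fails by $\widetilde{\mathcal O}(\sqrt{1-\gamma_{\min}})$ |
| RMDP with two kernels | error $1$ | any constant error below $1$ |
| Welfare with $K$ discount factors | ratio $1/K$ | any constant ratio above $1/K$ |
| Value of a closed CompRMDP class | error above its memory gap | error below its memory gap |

## 2 Preliminaries

**Mathematical notations.** We write $[\![a,b]\!]:=\{a,\dots,b\}$ and use $\otimes$ for product measures. All instance data are rational. A search problem is called NP-hard if a polynomial-time algorithm for it implies P = NP.

**Markov Decision Process.** An MDP has finite state and action sets $\mathcal S,\mathcal A$, an initial distribution $\mu$, and a kernel $P$. We write $\pi$ for stationary policies and $\sigma$ for history-dependent ones. For $\gamma\in(0,1)$ and $c:\mathcal S\times\mathcal A\to[0,1]$, let

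$$d_\gamma^\sigma(s,a):=(1-\gamma)\sum_{h\ge0}\gamma^h\,\mathbb P^\sigma(s_h=s,a_h=a),\qquad J_{\gamma,c}(\sigma):=\langle c,d_\gamma^\sigma\rangle .$$

An error $\varepsilon$ in $J_{\gamma,c}$ is an error $\varepsilon/(1-\gamma)$ in the unnormalized total cost.

In (1), $J_n:=J_{\gamma_n,c_n}$, $\psi_n\in[0,1]$, and the problem is assumed feasible. For tolerances $\boldsymbol\varepsilon=(\varepsilon_0,\dots,\varepsilon_N)\ge\mathbf 0$, a policy $\pi\in\Pi$ is *$\boldsymbol\varepsilon$-optimal* if

$$J_0(\pi)\le j^\star+\varepsilon_0\quad\text{and}\quad J_n(\pi)\le\psi_n+\varepsilon_n\quad\forall n\in[\![1,N]\!].$$

The *coverage coefficient* is the largest ratio $d^{\pi'}_{\gamma_n}(s)/d^{\pi}_{\gamma_n}(s)$ of state marginals, over all $n,s,\pi,\pi'$.

**Composite Robust MDP.** A *composite instance* $I$ consists of criteria $(\mu_n,\gamma_n,c_n,\mathcal P_n)$, $n\in[\![0,N]\!]$, on common sets $\mathcal S,\mathcal A$. Each $\mathcal P_n(s,a)$ is a finite list of next-state distributions. The value $J_n(\sigma)$ is the largest normalized cost that an adversary can force by choosing from $\mathcal P_n(s_h,a_h)$ after observing the history. Given penalties $\psi_n$, define

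$$\text{(CompRMDP)}\quad F(\sigma):=\max_n\,(J_n(\sigma)-\psi_n),\qquad F^\star:=\min_{\pi\in\Pi}F(\pi),\qquad F^{\rm hist}:=\inf_\sigma F(\sigma).$$

Singleton lists give a finite set of MDPs, and longer lists give $(s,a)$-rectangular robust criteria. In an MD-CMDP, all criteria share one kernel and one initial distribution.

## 3 Tractability of MD-CMDP: The Half-Life Condition

Fix discount factors $\gamma_0,\dots,\gamma_N$, with extremes $\gamma_{\min}$ and $\gamma_{\max}$, and fix tolerances $\boldsymbol\varepsilon$. Define

$$\Lambda:=\inf_{\tau>0}\ \max_{n\in[\![0,N]\!]}\big(|1-2\gamma_n^\tau|-\varepsilon_n\big),\qquad H_{\min}:=\frac1{1-\gamma_{\min}}.$$

Condition (2) says that $\Lambda<0$.

**Theorem 1** (Half-life threshold)**.**

*(a) If $\Lambda<0$, an $\boldsymbol\varepsilon$-optimal policy can be found in polynomial time.*

*(b) If $H_{\min}\ge16$ and $\Lambda>12\ln H_{\min}/\sqrt{H_{\min}}$, finding an $\boldsymbol\varepsilon$-optimal policy is NP-hard. This holds even when $\mu$ has full support and both $|\mathcal A|$ and the coverage coefficient are bounded by constants.*

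Raising all discount factors to a common positive power leaves $\Lambda$ unchanged. Thus, if the ratios $\ln\gamma_n/\ln\gamma_0$ are fixed and $\Lambda\ne0$, the sign of $\Lambda$ decides tractability for all sufficiently long horizons.

**Corollary 1** (Equal tolerances)**.** *Let all $\varepsilon_n=\varepsilon$ and $\rho:=\ln\gamma_{\min}/\ln\gamma_{\max}$. Then $\Lambda=\theta(\rho)-\varepsilon$, where*

$$\theta(\rho):=2z-1\quad\text{and } z\in[1/2,1)\text{ solves } z+z^\rho=1 .$$

*Hence the long-horizon threshold is $\theta(\rho)$.*

For example, $\theta(2)=\sqrt5-2$ and $\theta(10)\approx0.67$. The threshold tends to the trivial error $1$ as $\rho\to\infty$.

The next three subsections give the ingredients of Theorem 1. The proofs are in Appendices B and C.

### 3.1 Single-Discount Algorithm

Error bounds for changing a discount factor are classical (e.g., Petrik & Scherrer, 2008). We need a version that depends on the value itself.

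**Lemma 1** (Change of discount)**.** *Let $r>0$ and $u=J_{\gamma,c}(\sigma)$. Then $J_{\gamma^r,c}(\sigma)$ lies between $u^r$ and $1-(1-u)^r$. These two numbers differ by at most $|1-2^{1-r}|$.*

Choose a rational reference discount $\gamma$ with half-life $\tau$, and write $\gamma_n=\gamma^{r_n}$. Let $\mathrm{lo}_n(u)$ and $\mathrm{hi}_n(u)$ be the smaller and the larger of $u^{r_n}$ and $1-(1-u)^{r_n}$. Both are increasing bijections of $[0,1]$. With $\mathcal D_\gamma$ the polytope of $\gamma$-occupancy measures, solve

$$\min_{d\in\mathcal D_\gamma}\langle c_0,d\rangle\ \text{ such that }\ \langle c_n,d\rangle\le \mathrm{lo}_n^{-1}(\psi_n)\quad\forall n\in[\![1,N]\!],\tag{3}$$

and return $\pi(a\mid s)\propto d(s,a)$.

**Proposition 1.** *For any $\eta>0$, solving (3) with its right-hand sides suitably rounded up gives*

$$J_0(\pi)\le j^\star+|1-2\gamma_0^\tau|,\qquad J_n(\pi)\le\psi_n+|1-2\gamma_n^\tau|+\eta\quad\forall n\in[\![1,N]\!].$$

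*Constraints with $\gamma_n=\gamma$ hold exactly. The running time is polynomial in $\log(1/\eta)$ and the bit length of the data, including the discount factors.*

### 3.2 Register Trick

A stationary policy can keep a record of its past in a controllable part of the state (Peshkin et al., 1999). We build such a storage device that works only when a given formula is satisfiable.

**Definition 1** (Register)**.** A *register* $\mathcal R=(\mathcal Z,\mathcal B,\nu,Q)$ is an MDP without costs, with states $\mathcal Z$, actions $\mathcal B$, initial distribution $\nu$, and kernel $Q$. The product $I\otimes\mathcal R$ has states $\mathcal S\times\mathcal Z$ and actions $\mathcal A\times\mathcal B$. Its $n$-th criterion has initial distribution $\mu_n\otimes\nu$, discount factor $\gamma_n$, cost $c_n(s,a)$, and transition lists $\{p\otimes Q(\cdot\mid z,b):p\in\mathcal P_n(s,a)\}$.

The register does not affect the costs or dynamics of $I$. The product of an MD-CMDP with a register is again an MD-CMDP with the same discount factors.

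**Theorem 2** (Memory gaps are hardness gaps)**.** *Fix a composite instance $I$, a history-dependent policy $\sigma$, and $\eta>0$. From a 3-CNF formula $\varphi$ one can construct in polynomial time a register $\mathcal R_\varphi$ such that the criteria $\widetilde J_n$ of $I\otimes\mathcal R_\varphi$ satisfy the following.*

*(a) If $\varphi$ is satisfiable, some stationary $\widetilde\pi$ has $\widetilde J_n(\widetilde\pi)\le J_n(\sigma)+\eta$ for all $n$.*

*(b) Otherwise, for every stationary $\widetilde\pi$ there is a stationary $\pi$ of $I$ with $\widetilde J_n(\widetilde\pi)\ge J_n(\pi)-\eta$ for all $n$.*

*The number of actions does not depend on $\varphi$. If $I$ is an MD-CMDP whose initial distribution has full support, then so is the product, and its coverage coefficient is bounded independently of $\varphi$.*

The statement parallels the conversion of integrality gaps into hardness gaps by Raghavendra (2008), but it does not use Unique Games. The construction adapts the partition systems that Feige (1998) used for maximum coverage.

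**Corollary 2.** *Suppose an MD-CMDP with full-support $\mu$, rational numbers $\psi_0,\dots,\psi_N\in[0,1]$, and $\eta>0$ satisfy two conditions:*

- *some $\sigma$ has $J_n(\sigma)\le\psi_n-\eta$ for all $n\in[\![0,N]\!]$;*
- *every stationary $\pi$ has $J_n(\pi)>\psi_n+\varepsilon_n+\eta$ for some $n\in[\![0,N]\!]$.*

*Then finding an $\boldsymbol\varepsilon$-optimal policy for these discount factors is NP-hard, under the restrictions of Theorem 1(b).*

A one-state instance already determines the threshold within a factor of four at every horizon.

**Proposition 2** (All discount factors)**.** *Let all $\varepsilon_n=\varepsilon$ and $\Delta:=\max_{h\in\mathbb N}(\gamma_{\max}^h-\gamma_{\min}^h)$. Finding an $\boldsymbol\varepsilon$-optimal policy takes polynomial time if $\varepsilon\ge2\Delta$. It is NP-hard if $\varepsilon<\Delta/2$, under the restrictions of Theorem 1(b).*

Since $\Delta>0$ whenever two discount factors differ, the polynomial guarantee in Corollary 2 of Kitamura et al. (2025) would imply P = NP.

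### 3.3 One-Way Hallway

To match Proposition 1, we need an instance in which stationarity reverses the order of two activities. We use a hallway that a policy with memory can cross in both directions. A stationary policy can cross it with non-negligible probability in only one.

**Lemma 2** (One-way hallway)**.** *Let $0<\alpha<\beta<1$ with $H:=1/(1-\alpha)\ge16$. Let $\ell$ be an integer with $\alpha^\ell\le1/2$, and let $m:=1+\lceil2\sqrt H\ln H\rceil$. There is an MDP with two criteria $J_\alpha,J_\beta$, discounted by $\alpha,\beta$, such that:*

*(a) some $\sigma$ has $J_\alpha(\sigma)\le\alpha^\ell+2m/H$ and $J_\beta(\sigma)\le1-\beta^\ell+5m/H$;*

*(b) every stationary $\pi$ has $J_\alpha(\pi)\ge1-\alpha^\ell-4/H$ or $J_\beta(\pi)\ge\beta^\ell-4/H$.*

Up to $\mathcal O(m/H)$, a stationary policy therefore loses $1-2\alpha^\ell$ in one criterion or $2\beta^\ell-1$ in the other. These are the quantities in (2).

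## 4 Consequences for Other MDP Problems

This section applies the register trick beyond MD-CMDP. The proofs are in Appendix D.

### 4.1 Robust MDP (RMDP)

Li (2025) gives hard RMDP instances with two kernels, and Kitamura et al. (2026) prove constant-error hardness for finite kernel sets. We show that two kernels already exclude every nontrivial guarantee that is uniform in the discount factor.

**Corollary 3.** *For every $\eta>0$ there is a discount factor for which the following is NP-hard. Given an RMDP with two kernels and one cost function, distinguish a stationary robust value of at most $\eta$ from one of at least $1-\eta$.*

### 4.2 Multi-Discount Welfare

Bahmani et al. (2026) maximize the sum of $K$ differently discounted rewards. When rewards are nonnegative, the best of the $K$ individually optimal policies attains a $1/K$ fraction of the optimum. This ratio cannot be improved.

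**Corollary 4.** *Fix $K\ge2$ distinct discount factors and $\eta>0$. With nonnegative rewards, finding a stationary policy that attains a $1/K+\eta$ fraction of the best stationary welfare is NP-hard.*

### 4.3 Composition of Robust and Multi-Discount CMDPs

Call a class $\mathcal C$ of CompRMDPs *closed* if $I\in\mathcal C$ implies $I\otimes\mathcal R\in\mathcal C$ for every register. Examples are classes defined by prescribing the discount factors, the number of criteria, the number of kernels, or the length of the transition lists. Define the *memory gap*

$$\operatorname{gap}(\mathcal C):=\sup_{I\in\mathcal C}\,(F^\star-F^{\rm hist}).$$

**Theorem 3** (Threshold for composite problems)**.** *Let $\mathcal C$ be closed, with discount factors at most $\bar\gamma<1$, and fix $\varepsilon>0$. Given $I\in\mathcal C$ and $v$, distinguishing $F^\star\le v$ from $F^\star>v+\varepsilon$ takes polynomial time if $\varepsilon>\operatorname{gap}(\mathcal C)$. It is NP-hard if $\varepsilon<\operatorname{gap}(\mathcal C)$.*

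The same gap obstructs first-order methods, with no complexity assumption.

**Proposition 3** (Dominance requires zero gap)**.** *Let $I$ have singleton transition lists, and let $\eta>0$. There is a register with full-support $\nu$ such that the objective $\widetilde F$ of $I\otimes\mathcal R$ has a stationary policy $\widetilde\pi$ and a subgradient $\widetilde g\in\partial\widetilde F(\widetilde\pi)$ with*

$$\max_{\widetilde\pi'}\langle\widetilde g,\widetilde\pi-\widetilde\pi'\rangle=0\qquad\text{and}\qquad\widetilde F(\widetilde\pi)-\widetilde F^\star\ge F^\star-F^{\rm hist}-\eta .$$

Applied to the one-state instance of Proposition 2, this shows that subgradient dominance fails with one kernel and any two distinct discount factors. The unique-kernel condition of Kitamura et al. (2026, Theorem 4.3) therefore does not extend to multiple discount factors.

## 5 Conclusion

For long horizons, the half-life condition separates tractable from NP-hard accuracy requirements in MD-CMDP, and a single-discount linear program attains the boundary. For closed classes of composite problems, the threshold for estimating the value is the memory gap.

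Two questions remain. Theorem 1 leaves a window of width $\widetilde{\mathcal O}(H_{\min}^{-1/2})$, so at moderate horizons the weaker lower bound of Proposition 2 is the informative one. Also, the upper bound of Theorem 3 estimates the value only. We do not know a rounding procedure that attains the memory gap in every closed class.

## References

A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan. On the Theory of Policy Gradient Methods: Optimality, Approximation, and Distribution Shift. *Journal of Machine Learning Research*, 22(98), 2021.

E. Altman. *Constrained Markov Decision Processes*. CRC Press, 1999.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof Verification and the Hardness of Approximation Problems. *Journal of the ACM*, 45(3), 1998.

S. Bahmani, S. Paul, S. Schewe, S. Tasdighi Kalat, and A. Trivedi. Social Welfare under Heterogeneous Time Preferences. *arXiv:2605.12251*, 2026.

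T. K. Carne. A Transmutation Formula for Markov Chains. *Bulletin des Sciences Mathématiques*, 109, 1985.

U. Feige. A Threshold of ln n for Approximating Set Cover. *Journal of the ACM*, 45(4), 1998.

E. A. Feinberg. Constrained Discounted Markov Decision Processes and Hamiltonian Cycles. *Mathematics of Operations Research*, 25(1), 2000.

E. A. Feinberg and A. Shwartz. Constrained Markov Decision Models with Weighted Discounted Rewards. *Mathematics of Operations Research*, 20(2), 1995.

J. Gan and D. Mandal. Subprocess-Constrained Markov Decision Processes. *arXiv:2611.21471*, 2026.

G. N. Iyengar. Robust Dynamic Programming. *Mathematics of Operations Research*, 30(2), 2005.

T. Kitamura, A. Ghosh, T. Kozuno, W. Kumagai, K. Hoshino, Y. Hosoe, K. Kasaura, P. Parmas, and Y. Matsuo. A Unified MDP Framework for Solving Robust, Convex, Multi-Discount Constraints, and Beyond. 2025.

T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, and C. Szepesvári. Revisiting Subgradient Dominance in Robust MDPs: Counterexamples, Hardness, and Sufficient Conditions. *arXiv:2604.21177*, 2026.

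D. Koller, N. Megiddo, and B. von Stengel. Fast Algorithms for Finding Randomized Strategies in Game Trees. In *Symposium on Theory of Computing*, 1994.

Y. Li. Computational Hardness of Static Distributionally Robust Markov Decision Processes. *arXiv:2511.02224*, 2025.

L. Peshkin, N. Meuleau, and L. P. Kaelbling. Learning Policies with External Memory. In *International Conference on Machine Learning*, 1999.

M. Petrik and B. Scherrer. Biasing Approximate Dynamic Programming with a Lower Discount Factor. In *Advances in Neural Information Processing Systems*, 2008.

P. Raghavendra. Optimal Algorithms and Inapproximability Results for Every CSP? In *Symposium on Theory of Computing*, 2008.

R. Raz. A Parallel Repetition Theorem. *SIAM Journal on Computing*, 27(3), 1998.

# Supplementary Materials

## A Useful Facts

**Fact 1** (Altman, 1999, Chapter 3)**.** *The set $\mathcal D_\gamma$ of occupancy measures of history-dependent policies consists of the vectors $d\ge0$ with*

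$$\sum_a d(s',a)=(1-\gamma)\mu(s')+\gamma\sum_{s,a}P(s'\mid s,a)\,d(s,a)\quad\forall s'.$$

*Each such $d$ is the occupancy measure of the stationary policy $\pi(a\mid s)\propto d(s,a)$, defined arbitrarily at states of zero mass.*

**Fact 2** (Iyengar, 2005)**.** *For a stationary policy, the worst case defining $J_n$ is attained by a fixed kernel with $P(\cdot\mid s,a)\in\mathcal P_n(s,a)$.*

**Fact 3** (Label Cover; Arora et al., 1998; Raz, 1998; regular form from Feige, 1998)**.** *For every $\delta>0$ there are finite alphabets $\Sigma_U,\Sigma_V$ and a polynomial-time map from 3-CNF formulas $\varphi$ to biregular bipartite multigraphs $(U,V,E)$ with maps $p_e:\Sigma_U\to\Sigma_V$, as follows. Say that a labeling $\lambda$ satisfies $e=(u,v)$ if $p_e(\lambda(u))=\lambda(v)$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\delta$ fraction.*

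**Fact 4** (Policy gradient; see Agarwal et al., 2021)**.** *For a fixed kernel, $\nabla J_{\gamma,c}(\pi)(s,a)=d^\pi_\gamma(s)\,Q^\pi(s,a)$, where $Q^\pi$ is the unnormalized action-value function.*

## B Proof of Theorem 2

### B.1 Construction of the Register

**Lemma 3.** *Fix a finite set $W$ and $\xi\in(0,1)$. There are a constant $q$ and a polynomial-time map $\varphi\mapsto(\mathcal Z,\mathcal B,\nu,Q)$, with $\nu$ uniform and $|\mathcal B|$ constant, that have the following properties.*

*(i) If $\varphi$ is satisfiable, there are maps $\mathrm{read}:\mathcal Z\to W\cup\{\emptyset\}$ and $\mathrm{write}:\mathcal Z\times W\to\mathcal B$ such that, for all $z,w$,*

$$\nu(\mathrm{read}\ne\emptyset)\le\xi,\qquad Q\big(\mathrm{read}\ne w\,\big|\,z,\mathrm{write}(z,w)\big)\le\xi .$$

*(ii) If $\varphi$ is unsatisfiable, then every $f:\mathcal Z\times\mathcal B\to[0,1]$ with $\sum_bf(z,b)\le1$ for all $z$ satisfies*

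$$\Big\|\sum_{z,b}\nu(z)f(z,b)\,Q(\cdot\mid z,b)-|f|\,\nu\Big\|_1\le\xi,\qquad\text{where } |f|:=\sum_{z,b}\nu(z)f(z,b).\tag{4}$$

*(iii) However the actions are chosen, $\mathbb P(z_h=z)\le q\,\nu(z)$ for all $h,z$.*

*Proof.* Set $k:=\lceil2/\xi^2\rceil$ and $q:=\lceil k|W|/\xi\rceil$, and identify $W$ with a subset of $[\![1,q]\!]$. Apply Fact 3 with $\delta=1/q$.

A *cell* is a pair $(v,x)$ with $v\in V$ and $x:\Sigma_V\to[\![1,q]\!]$. A state $z=(u,C_1,\dots,C_k)$ consists of a vertex $u\in U$ and $k$ cells. Let $\mathcal B:=\Sigma_U\times W$. The action $(t,w)$ at $z$ generates the next state in three steps.

1. Draw a uniform edge $e=(u,v)$ at $u$, and draw $x$ uniformly subject to $x(p_e(t))=w$.
2. Put this *planted cell* $(v,x)$ in a uniformly chosen one of the $k$ positions.
3. Draw the other cells and the new vertex of $U$ independently and uniformly.

Since $k$, $q$ and the alphabets are constant, the register can be written down in polynomial time.

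*Property (i).* Let $\lambda$ satisfy all edges. Say that the cell $(v,x)$ *shows* $x(\lambda(v))$. Let $\mathrm{read}(z)$ be the first element of $W$ shown by a cell of $z$, or $\emptyset$ if there is none. Let $\mathrm{write}(z,w):=(\lambda(u),w)$. The planted cell then shows $w$. A uniform cell shows an element of $W$ with probability $|W|/q$. Both error probabilities are thus at most $k|W|/q\le\xi$.

*Property (ii).* Let $\bar f(u,t,w)$ be the average of $f(z,(t,w))$ over the states with first coordinate $u$. For $v\in V$ and $y\in\Sigma_V$, define

$$M_v(y,w):=\mathbb E_{e=(u,v)}\sum_{t:\,p_e(t)=y}\bar f(u,t,w),\qquad M_v(y):=\sum_wM_v(y,w),$$

where $e$ is a uniform edge at $v$, and $M_v(y,w):=0$ for $w\notin W$. Note that $\sum_yM_v(y)\le1$.

Independently give each $u$ the label $t$ with probability $\sum_w\bar f(u,t,w)$, and each $v$ the label $y$ with probability $M_v(y)$. Assign any remaining probability arbitrarily. By biregularity, the expected fraction of satisfied edges is at least $\mathbb E_v\sum_yM_v(y)^2$. Hence

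$$\mathbb E_v\sum_yM_v(y)^2\le1/q .\tag{5}$$

Under the weights $\nu(z)f(z,b)$, the planted cell has density

$$G(v,x)=\sum_yq\,M_v(y,x(y))$$

with respect to the uniform distribution on cells, and $\mathbb E\,G=|f|$. For fixed $v$ and uniform $x$, the summands are independent. The $y$-th has mean $M_v(y)$ and second moment $q\sum_wM_v(y,w)^2\le qM_v(y)^2$. By (5),

$$\mathbb E\,G^2\le1+q\,\mathbb E_v\sum_yM_v(y)^2\le2 .$$

The first measure in (4) has density $\frac1k\sum_iG(C_i)$ with respect to $\nu$. The cells are independent under $\nu$, so this density has mean $|f|$ and variance at most $2/k$. By Cauchy–Schwarz, the left side of (4) is at most $\sqrt{2/k}\le\xi$.

*Property (iii).* At every step $u$ is uniform, so the planted vertex $v$ is uniform. Given the state, the action and the edge, $x$ has density at most $q$. The planted cell, and hence the next state, has density at most $q$. □

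### B.2 From the Register to the Product

Choose $T\ge1$ with $\gamma_{\max}^T\le\eta/2$. Choose $\xi$ with $T\xi\le\eta/2$ and $|\mathcal A|\xi/(1-\gamma_{\max})\le\eta$. Apply Lemma 3 to $W:=\bigcup_{h=1}^T(\mathcal S\times\mathcal A)^h$, and regard $\emptyset$ as the empty word.

**Satisfiable case.** At $(s,z)$, let $\widetilde\pi$ compute $w=\mathrm{read}(z)$, draw $a\sim\sigma(\cdot\mid w,s)$, and play $(a,\mathrm{write}(z,wsa))$. If $w$ already has length $T$, the register action is arbitrary. Let $\widetilde\sigma$ do the same for the first $T$ steps, but with $w$ replaced by the true word $s_0a_0\cdots s_{h-1}a_{h-1}$.

Fix an adversary. Under $\widetilde\sigma$, property (i) shows that $\mathrm{read}(z_h)$ is the true word for all $h<T$, except with probability $T\xi$. The two policies can be coupled to agree until the first wrong reading. Their normalized $T$-step costs therefore differ by at most $T\xi$.

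By backward induction, the worst-case $T$-step cost-to-go of $\widetilde\sigma$ depends only on the history in $I$ and equals that of $\sigma$. Consequently,

$$\widetilde J_n(\widetilde\pi)\le J_n(\sigma)+T\xi+\gamma_{\max}^T\le J_n(\sigma)+\eta .$$

**Unsatisfiable case.** Given a stationary $\widetilde\pi$, define

$$\pi(a\mid s):=\sum_{z,b}\nu(z)\,\widetilde\pi(a,b\mid s,z).\tag{6}$$

Fix $n$, and let $P$ be a worst-case kernel for $\pi$ (Fact 2). Let $p_h$ be the law of $s_h$ under $(\pi,P)$. Let $\widetilde p_h$ be the law of $(s_h,z_h)$ under $(\widetilde\pi,P\otimes Q)$.

For each $(s,a)$, apply (4) to $f(z,b)=\widetilde\pi(a,b\mid s,z)$, which has $|f|=\pi(a\mid s)$. Summing with weights $p_h(s)P(s'\mid s,a)$ shows that one step of the product chain sends $p_h\otimes\nu$ to within $|\mathcal A|\xi$ of $p_{h+1}\otimes\nu$ in $\ell_1$. Markov kernels do not increase $\ell_1$ distances, and $\widetilde p_0=p_0\otimes\nu$. Hence

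$$\|\widetilde p_h-p_h\otimes\nu\|_1\le h|\mathcal A|\xi .$$

The expected cost of $\widetilde\pi$ under $p_h\otimes\nu$ equals that of $\pi$ under $p_h$. Since $P\otimes Q$ is available to the adversary,

$$\widetilde J_n(\widetilde\pi)\ge J_n(\pi)-(1-\gamma_n)\sum_h\gamma_n^h\,h|\mathcal A|\xi\ge J_n(\pi)-\eta .$$

**Coverage.** By (iii), every state occupancy in the product lies between $(1-\gamma_n)\mu(s)\nu(z)$ and $q\nu(z)$. The coverage coefficient is at most $q/((1-\gamma_{\max})\min_s\mu(s))$. □

### B.3 Proof of Corollary 2

Form $I\otimes\mathcal R_\varphi$ with budgets $\psi_1,\dots,\psi_N$. If $\varphi$ is satisfiable, the product is feasible and $j^\star\le\psi_0$. An $\boldsymbol\varepsilon$-optimal policy then satisfies $\widetilde J_n\le\psi_n+\varepsilon_n$ for all $n\in[\![0,N]\!]$. If $\varphi$ is unsatisfiable, no stationary policy does.

The stationary policies of $I$ form a compact set, so we may first enlarge the tolerances slightly to rational numbers. Run the supposed algorithm up to its time bound, and evaluate its output by solving linear systems. This decides whether $\varphi$ is satisfiable. □

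## C Proof of Theorem 1

### C.1 Analysis of the Algorithm

*Proof of Lemma 1.* Define $g:(0,1]\to[0,1]$ by $g(y):=\mathbb E^\sigma c(s_h,a_h)$ for $y\in(\gamma^{h+1},\gamma^h]$. Then

$$u=\int_0^1g(y)\,dy,\qquad J_{\gamma^r,c}(\sigma)=\int_0^1g(y)\,ry^{r-1}\,dy .$$

The weight $ry^{r-1}$ is monotone. Among $[0,1]$-valued functions with integral $u$, the second integral is therefore extremal at the indicators of $[0,u]$ and $[1-u,1]$. These give $u^r$ and $1-(1-u)^r$.

Their difference $u^r+(1-u)^r-1$ vanishes at $0$ and $1$, is symmetric about $1/2$, and is convex or concave. Its absolute value is largest at $u=1/2$. □

*Proof of Proposition 1.* Since $2^{-r_n}=\gamma_n^\tau$, Lemma 1 gives $\mathrm{hi}_n-\mathrm{lo}_n\le|1-2\gamma_n^\tau|$. Let $u_n:=\mathrm{lo}_n^{-1}(\psi_n)$. In (3), use a rational $\bar u_n\in[u_n,1]$ with $\mathrm{hi}_n(\bar u_n)\le\mathrm{hi}_n(u_n)+\eta$.

Polynomially many bits of $u_n$ suffice for this. If $\psi_n=0$ or $r_n=1$, take $\bar u_n=\psi_n$. Otherwise $u_n\ge\psi_n$, and $\mathrm{hi}_n$ is $\max\{r_n,1/\psi_n\}$-Lipschitz on $[\psi_n,1]$.

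Let $\pi^\star$ be optimal in (1). For $n\ge1$ we have $\mathrm{lo}_n(J_{\gamma,c_n}(\pi^\star))\le J_n(\pi^\star)\le\psi_n$, so $d_\gamma^{\pi^\star}$ is feasible in (3). By Fact 1 and Lemma 1, the returned policy satisfies

$$J_n(\pi)\le\mathrm{hi}_n(\bar u_n)\le\psi_n+|1-2\gamma_n^\tau|+\eta ,$$

and $J_n(\pi)\le\psi_n$ when $r_n=1$. Finally, $J_{\gamma,c_0}(\pi)\le J_{\gamma,c_0}(\pi^\star)=:u_0$. Therefore

$$J_0(\pi)\le\mathrm{hi}_0(u_0)\le\mathrm{lo}_0(u_0)+|1-2\gamma_0^\tau|\le j^\star+|1-2\gamma_0^\tau| .\qquad\square$$

### C.2 Proof of Lemma 2

**The instance.** The states are a *hallway* $1,\dots,m$ and three *corridors* $\mathsf L,\mathsf R,\mathsf X$. Each corridor is a deterministic path of $\ell$ states that leads to hallway state $m$, whatever actions are played. The process starts at hallway state $1$.

The actions are $\leftarrow$ and $\rightarrow$. In the hallway, an action moves one step in its direction with probability $\alpha$, and enters $\mathsf X$ otherwise. Moving left from $1$ enters $\mathsf L$. Moving right from $m$ enters $\mathsf R$.

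The criterion $J_\alpha$ has cost $0$ on $\mathsf R$ and $1$ elsewhere. The criterion $J_\beta$ has cost $0$ on $\mathsf L$ and $1$ elsewhere.

**Part (a).** Let $\sigma$ play $\rightarrow$ until it first enters a corridor, and $\leftarrow$ afterwards. It enters $\mathsf R$ at time $m$ with probability $\alpha^m$. Thus

$$1-J_\alpha(\sigma)\ge\alpha^{2m}(1-\alpha^\ell)\ge1-\alpha^\ell-2m/H .$$

For $k\ge2$, the $k$-th corridor is entered by time $(k-1)(m+\ell)+m$, and it is $\mathsf L$ with probability $\alpha^m$. Hence

$$1-J_\beta(\sigma)\ge\alpha^m\beta^{2m+\ell}\,\frac{1-\beta^\ell}{1-\beta^{m+\ell}}\ge\beta^\ell\alpha^{3m}\frac{\ell}{\ell+m}\ge\beta^\ell-\frac{3m}H-\frac m\ell .$$

The middle step uses $\beta>\alpha$ and the concavity of $x\mapsto1-\beta^x$. Since $\ell/H\ge1-\alpha^\ell\ge1/2$, we have $m/\ell\le2m/H$. This proves (a).

**A stationary policy crosses in only one direction.** Fix a stationary $\pi$. Let $p_\rightarrow$ be the probability that the next corridor is $\mathsf R$ when starting from $1$. Let $p_\leftarrow$ be the probability that the next corridor is $\mathsf L$ when starting from $m$. We claim that

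$$\min\{p_\rightarrow,p_\leftarrow\}\le4/H .\tag{7}$$

Let $K$ be the $m\times m$ matrix with $K_{i,i+1}=\pi(\rightarrow\mid i)$, $K_{i+1,i}=\pi(\leftarrow\mid i+1)$, and all other entries zero. Then

$$p_\rightarrow\le\sum_{t\ge1}\alpha^t(K^t)_{1m},\qquad p_\leftarrow\le\sum_{t\ge1}\alpha^t(K^t)_{m1}.$$

Define the symmetric matrix $S$ by $S_{ij}:=\sqrt{K_{ij}K_{ji}}$. A path from $1$ to $m$ and a path from $m$ to $1$ together traverse each edge equally often in both directions. The product of their weights is therefore the same under $K$ and $S$. Summing over such pairs gives

$$\sqrt{p_\rightarrow p_\leftarrow}\le\sum_{t\ge1}\alpha^t(S^t)_{1m}.\tag{8}$$

The characteristic polynomial of a tridiagonal matrix depends on its off-diagonal entries only through the products of opposite entries. So $S$ has the same eigenvalues as the substochastic matrix $K$, and $\|S\|_2\le1$.

We now use the argument of Carne (1985). Let $X_t$ be a simple random walk on $\mathbb Z$ from $0$, and let $T_j$ be the Chebyshev polynomials. The identity $\cos^t\phi=\mathbb E\cos(X_t\phi)$ gives $S^t=\mathbb E\,T_{|X_t|}(S)$. We have $\|T_j(S)\|_2\le1$, and $T_j(S)_{1m}=0$ for $j<m-1$. By Hoeffding's inequality,

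$$(S^t)_{1m}\le\mathbb P(|X_t|\ge m-1)\le2e^{-(m-1)^2/(2t)} .$$

Moreover, $\alpha^t\le e^{-t/H}$ and

$$\frac t{2H}+\frac{(m-1)^2}{2t}\ge\frac{m-1}{\sqrt H}\ge2\ln H .$$

The right side of (8) is thus at most $2H^{-2}\sum_{t\ge1}e^{-t/(2H)}\le4/H$. This proves (7).

**Part (b).** Suppose $p_\rightarrow\le4/H$. If the first corridor is not $\mathsf R$, none of the first $\ell$ steps is spent in $\mathsf R$. Therefore

$$J_\alpha(\pi)\ge(1-4/H)(1-\alpha^\ell)\ge1-\alpha^\ell-4/H .$$

Suppose instead that $p_\leftarrow\le4/H$. The $k$-th corridor is entered no earlier than time $(k-1)\ell$. For $k\ge2$ it is $\mathsf L$ with probability $p_\leftarrow$, because every corridor ends at $m$. Therefore

$$1-J_\beta(\pi)\le(1-\beta^\ell)\Big(1+p_\leftarrow\sum_{k\ge2}\beta^{(k-1)\ell}\Big)\le1-\beta^\ell+\frac4H .\qquad\square$$

### C.3 Putting Everything Together

*Proof of Theorem 1(a).* The set of $\tau$ satisfying (2) is open and nonempty. It therefore contains a point for which $\gamma=2^{-1/\tau}$ is rational. Apply Proposition 1 with this $\gamma$ and a sufficiently small $\eta$. □

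*Proof of Theorem 1(b).* Let $\zeta:=12\ln H_{\min}/\sqrt{H_{\min}}$. Since $\Lambda>\zeta$, the open sets

$$\{\tau>0:\exists n,\ 1-2\gamma_n^\tau>\varepsilon_n+\zeta\}\quad\text{and}\quad\{\tau>0:\exists n,\ 2\gamma_n^\tau-1>\varepsilon_n+\zeta\}$$

cover $(0,\infty)$. In particular $\varepsilon_n+\zeta<1$ for some $n$, so both sets are nonempty. By connectedness they intersect. There are thus $\tau,i,j$ such that $\alpha:=\gamma_i$ and $\beta:=\gamma_j$ satisfy

$$1-2\alpha^\tau>\varepsilon_i+\zeta,\qquad2\beta^\tau-1>\varepsilon_j+\zeta .\tag{9}$$

These inequalities imply $\alpha<\beta$.

Apply Lemma 2 with $\ell:=\lceil\tau\rceil$ and $H=1/(1-\alpha)\ge H_{\min}$. We have $\alpha^\ell\le\alpha^\tau<1/2$ and $\beta^\ell\ge\beta^\tau-1/H$. Also,

$$\frac{5m+10}H\le\frac{10\sqrt H\ln H+20}H\le\frac{12\ln H}{\sqrt H}\le\zeta ,\tag{10}$$

because $\sqrt H\ln H\ge10$ and $\ln H/\sqrt H$ is decreasing for $H\ge16$.

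Use the two criteria of Lemma 2 as criteria $i$ and $j$. Give every other criterion zero cost and $\psi_n=1$. Mix the initial distribution with the uniform distribution at weight $1/H$, as in the perturbation of Kitamura et al. (2025). This changes every value of every policy by at most $1/H$. Set

$$\eta:=\frac1H,\qquad\psi_i:=\alpha^\ell+\frac{2m+2}H,\qquad\psi_j:=1-\beta^\ell+\frac{5m+2}H .$$

Both budgets lie in $[0,1]$ by (9) and (10). By Lemma 2(a), $J_n(\sigma)\le\psi_n-\eta$ for all $n$. By Lemma 2(b), (9) and (10), every stationary $\pi$ satisfies at least one of

$$J_i(\pi)-\psi_i-\eta\ge1-2\alpha^\tau-\frac{2m+8}H>\varepsilon_i,\qquad J_j(\pi)-\psi_j-\eta\ge2\beta^\tau-1-\frac{5m+10}H>\varepsilon_j .$$

Corollary 2 completes the proof. □

*Proof of Corollary 1.* Choose $\tau$ with $\gamma_{\max}^\tau=z$. Then $\gamma_{\min}^\tau=z^\rho=1-z$, so $\max_n|1-2\gamma_n^\tau|=2z-1$. Decreasing $\tau$ increases $2\gamma_{\max}^\tau-1$, and increasing $\tau$ increases $1-2\gamma_{\min}^\tau$. This $\tau$ therefore attains the infimum. □

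*Proof of Proposition 2.* The likelihood ratio of two geometric distributions is monotone, so their total variation distance is the largest difference of their tails. Hence $|J_{\gamma_n,c}-J_{\gamma_0,c}|\le\Delta$ for every policy and cost. Solving the CMDP with discount $\gamma_0$ and budgets $\psi_n+\Delta$ gives error at most $2\Delta$.

For hardness, take one state and two actions $a,a'$. A criterion with discount $\gamma_{\min}$ charges $1$ for $a'$. A criterion with discount $\gamma_{\max}$ charges $1$ for $a$. All other costs are zero. The two values sum to $1$ under every stationary policy.

Let $h$ attain $\Delta$, and let $\sigma$ play $a$ for $h$ steps and $a'$ afterwards. Its values are $\gamma_{\min}^h$ and $1-\gamma_{\max}^h$, which sum to $1-\Delta$. Every stationary policy thus exceeds one of them by at least $\Delta/2$. Apply Corollary 2 with $\psi_n=J_n(\sigma)+\eta$ and a rational $\eta>0$ satisfying $2\eta<\Delta/2-\varepsilon$. □

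## D Proofs for Section 4

*Proof of Corollary 3.* Take an initial state of cost $0$ and a penalty state of cost $1$. Under kernel $P_i$, $i\in\{1,2\}$, action $i$ stays in the initial state and the other action moves to the penalty state. The penalty state returns to the initial state with probability $\kappa$ per step. Let $\gamma=1-\kappa^2$.

Play action $1$ until the first penalty and action $2$ afterwards. This policy enters the penalty state at most once under either kernel, so its cost is at most $(1-\gamma)/\kappa=\kappa$.

A stationary policy plays the wrong action with probability $p\ge1/2$ under one of the kernels. Its cost there is $\gamma p/(1-\gamma+\gamma p+\gamma\kappa)$, which tends to $1$ as $\kappa\to0$, uniformly in $p\ge1/2$. Apply Theorem 2 with a small rational $\kappa$. □

*Proof of Corollary 4.* Order the discount factors as $\gamma_1<\dots<\gamma_K$, and choose rationals $\kappa_j\in(\gamma_j,\gamma_{j+1})$. As in Bahmani et al. (2026), we let a shared state be reached after different delays. A deterministic path leads to a decision state, which is followed by a sink. The process starts $jL$ steps before the decision state with probability $p_j$, for $j\in[\![1,K]\!]$, where $p_{j+1}/p_j=\kappa_j^{-L}$.

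Put $w_{nj}:=p_j\gamma_n^{jL}$. Since $w_{n,j+1}/w_{nj}=(\gamma_n/\kappa_j)^L$, we have $w_{nn}/\sum_jw_{nj}\to1$ as $L\to\infty$.

At the decision state, action $n$ pays only criterion $n$, and there are no other rewards. Scale the rewards within $[0,1]$ so that always choosing $n$ gives criterion $n$ a value $C>0$ that is the same for all $n$. Every stationary policy then has welfare $C$. Choosing action $j$ at time $jL$ gives welfare tending to $KC$.

Fix a large $L$ and apply Theorem 2 to the costs $1-\text{reward}$, with error much smaller than $C/K$. The resulting ratio between the unsatisfiable and satisfiable optima is arbitrarily close to $1/K$. □

*Proof of Theorem 3.* Suppose $\varepsilon<\operatorname{gap}(\mathcal C)$. Choose $I\in\mathcal C$, $\sigma$ and $\eta>0$ with $F^\star-F(\sigma)>\varepsilon+3\eta$. Choose a rational $v\in[F(\sigma)+\eta,F(\sigma)+2\eta]$. By Theorem 2, the optimum of $I\otimes\mathcal R_\varphi\in\mathcal C$ is at most $v$ if $\varphi$ is satisfiable, and exceeds $v+\varepsilon$ otherwise.

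Suppose $\varepsilon>\operatorname{gap}(\mathcal C)$. Fix $T$ with $\bar\gamma^T<\varepsilon-\operatorname{gap}(\mathcal C)$. Let $F_T$ be the history-dependent optimum when only the first $T$ costs count. Then $F_T\le F^\star<F_T+\varepsilon$, so it suffices to test whether $F_T\le v$.

This test is a linear program in sequence form (Koller et al., 1994). For each history $\omega=(s_0,a_0,\dots,s_h)$ with $h<T$, use variables $x(\omega,a)\ge0$ and $y_n(\omega,a)$, and set $y_n=0$ at depth $T$. The constraints are

$$\sum_ax(s_0,a)=1,\qquad\sum_{a'}x(\omega as',a')=x(\omega,a)\quad(h<T-1),$$

$$y_n(\omega,a)\ge(1-\gamma_n)c_n(s_h,a)\,x(\omega,a)+\gamma_n\sum_{s',a'}p(s')\,y_n(\omega as',a')\quad\forall p\in\mathcal P_n(s_h,a),$$

$$\sum_{s,a}\mu_n(s)\,y_n(s,a)-\psi_n\le v .$$

The first line says that $x$ lists the products of the action probabilities of a policy. By backward induction, the least $y_n(\omega,a)$ allowed by the second line is $x(\omega,a)$ times the worst-case truncated cost-to-go. The program is therefore feasible exactly when $F_T\le v$. Its size is polynomial because $T$ is constant. □

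*Proof of Proposition 3.* Take $\sigma$ with $F(\sigma)\le F^{\rm hist}+\eta/2$, and choose $T,W,\xi$ as in Appendix B.2 for error $\eta/2$. Let $\mathcal Z=\mathcal B=W\cup\{\emptyset\}$, and let action $b$ lead to state $b$. Let $\nu$ have full support with $\nu(\emptyset)\ge1-\xi$. This register has property (i) of Lemma 3, which is all that the satisfiable case of Appendix B.2 uses. Hence $\widetilde F^\star\le F^{\rm hist}+\eta$.

Let $\pi^\star$ minimize $F$ over $\Pi$. By first-order optimality, some convex combination $g=\sum_n\lambda_n\nabla J_n(\pi^\star)$ of active gradients satisfies $\langle g,\pi'-\pi^\star\rangle\ge0$ for all $\pi'\in\Pi$.

Define $\widetilde\pi(a,b\mid s,z):=\pi^\star(a\mid s)\nu(b)$. It has the same values and active criteria as $\pi^\star$, so $\widetilde F(\widetilde\pi)=F^\star$. Its state occupancies are those of $\pi^\star$ multiplied by $\nu(z)$, and its action values do not depend on $(z,b)$. By Fact 4, the subgradient $\widetilde g:=\sum_n\lambda_n\nabla\widetilde J_n(\widetilde\pi)$ has entries $\nu(z)g(s,a)$.

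For any stationary $\widetilde\pi'$ with average $\pi'$ as in (6), it follows that

$$\langle\widetilde g,\widetilde\pi'-\widetilde\pi\rangle=\langle g,\pi'-\pi^\star\rangle\ge0 .$$

Equality holds at $\widetilde\pi'=\widetilde\pi$, which proves the claim. □
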